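# Convex Control and Polynomial Dual Bounds: A Cubic Barrier at Simple Contact Points

Claude

*Autonomous unpublished manuscript*

Lagrange multipliers bound the optimal cost of a convex control problem by means of a Hamilton–Jacobi subsolution that is affine in the state. We ask whether polynomial subsolutions that are nonlinear in the state can reach a higher order. The problem is assumed smooth, uniformly convex, strictly feasible and controllable, with independent binding constraints. Suppose that at time $\tau$ exactly one constraint changes status and the derivative of the optimal control jumps. Then every subsolution that is a polynomial of degree $d$ for $|t-\tau|\le\rho$ misses the optimal cost by at least $c(\rho/d)^3$. For polynomial data and finitely many contact points, polynomial Lagrange multipliers already attain $O(d^{-3})$. Under an additional sum-of-squares condition on the Hessians, the moment–SOS hierarchy therefore has exact order three on each such problem.

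## Introduction

Hager [3, 4] approximates the Lagrange dual of a convex control problem by piecewise polynomials. On fixed grids his best estimates have order $3/2$ for the trajectory, which corresponds to order three for the cost. The limitation comes from the contact points, where a constraint starts or ceases to bind. He obtains higher orders by moving grid points to them.

Another way to seek a higher order is to enlarge the dual. Lagrange multipliers correspond to the subsolutions of Krotov [10] and Vinter [14] that are affine in the state. The moment–SOS hierarchy of Lasserre, Henrion, Prieur and Trélat [11] searches among polynomials in both time and state. Korda, Henrion and Jones [9] proved the rate $O(1/\log\log d)$ for such a hierarchy, assuming a regular value function. Schlosser, Tacchi and Lazarev [12] improved this to $O(1/\log d)$, and to a negative power of $d$ under further assumptions. These are upper bounds, for a class that includes nonconvex problems. For lower bounds in static polynomial optimization, see Stengle [13] and Henrion and Safey El Din [8].

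We prove that the larger dual gains nothing in order. The lower bound holds for each smooth, controllable problem in Hager's class that has a simple contact point, as defined in Section 1. The model for the exponent is Bernstein's theorem on polynomial approximation of $|t|^3$. That theorem does not apply directly, since a subsolution need only be accurate along the optimal trajectory, and a polynomial in time and state can follow a nonsmooth trajectory. Indeed, at a contact point that is not simple, a polynomial subsolution can be exact.

The proof continues one optimal arc past the contact point. A very accurate polynomial subsolution must remain nearly tight on this continuation. Strict convexity then forces it to violate the subsolution inequality midway between the two arcs. The sections are arranged as follows:

Section 1 — Defines subsolutions and simple contact points.

Section 2 — Estimates a polynomial subsolution near the optimal trajectory.

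Section 3 — Proves the lower bound.

Section 4 — Attains order three with polynomial multipliers, for polynomial data and finitely many contact points.

Section 5 — Gives examples, two of which show that restrictions in the lower bound are needed.

## 1. Subsolutions and Contact Points

Write $z=(x,u)\in R^n\times R^m$. The problem of [4] is

$$\text{(C)}\qquad \text{minimize } C(z)=\int_0^1 f(z(t),t)\,dt$$

$$\text{subject to }\ \dot x=A(t)x+B(t)u,\quad x(0)=x_0,\quad K_c(u(t),t)\le0,\quad K_s(x(t),t)\le 0 .$$

An *arc* is a solution of the differential equation on an interval, with bounded measurable control. A *trajectory* is an arc on $[0,1]$ with $x(0)=x_0$. Either is *feasible* if it satisfies the inequality constraints. We use the hypotheses of [4], with smooth data:

(1.1) $A,B,f,K_c,K_s$ are $C^\infty$.

(1.2) For $t\in[0,1]$, the components of $K_c(\cdot,t)$ and $K_s(\cdot,t)$ are convex, and $\nabla_z^2f\ge\alpha I$ with $\alpha>0$.

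(1.3) Along some trajectory $\bar z$ with continuous control, all components of $K_c$ and $K_s$ are at most $-\beta<0$.

Let $z^*$ be the optimal trajectory, $C^*=C(z^*)$, and $G(t)=\nabla_xK_s(x^*(t),t)$.

(1.4) The rows of $\nabla_uK_c(u^*(t),t)$ and $G(t)B(t)$ that belong to binding constraints are linearly independent, uniformly in $t$.

We take the following facts from [4, Part I, Theorems 1.1 and 1.2 and Lemma 2.7]. The control $u^*$ is Lipschitz continuous. There are Lipschitz functions $p^*$ and $\lambda^*\ge0$, a bounded function $w^*\ge0$, and a vector $\gamma\ge0$ such that, along $z^*$,

$$\dot p^*=\nabla_xf-A^Tp^*+G^Tw^*,\qquad \nabla_uf-B^Tp^*+\nabla_uK_c^T\lambda^*=0, \tag{1.5}$$

$$\lambda^{*T}K_c=w^{*T}K_s=0,\qquad p^*(1)=-G(1)^T\gamma,\qquad \gamma^TK_s(x^*(1),1)=0. \tag{1.6}$$

Values at $t=1$ are left limits. In the notation of [4], $w^*=\dot\nu^*$ and $\gamma=-\nu^*(1^-)$.

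A function $V:[0,1]\times R^n\to R$ is a *subsolution* if $V(1,x)\le0$ whenever $K_s(x,1)\le0$, and

$$V(t_1,x(t_1))\le\int_{t_1}^{t_2}f(z(t),t)\,dt+V(t_2,x(t_2)) \tag{1.7}$$

for every feasible arc on $[t_1,t_2]\subset[0,1]$. For smooth $V$, (1.7) holds provided that

$$L_V\equiv f+\partial_tV+\nabla_xV\cdot(Ax+Bu)$$

is nonnegative on the constraint set. We define

$$\operatorname{gap}(V)=C^*-V(0,x_0)\ge0 .$$

To see how the Lagrange dual fits in, take $p$ absolutely continuous and $\lambda,w\ge0$, and put

$$H(z,t)=f-\dot p^Tx-p^T(Ax+Bu)+\lambda^TK_c+w^TK_s . \tag{1.8}$$

Whenever it is finite, the function

$$V(t,x)=-p(t)^Tx+\int_t^1\min_zH(z,t')\,dt'+\inf\{p(1)^T\xi:K_s(\xi,1)\le0\} \tag{1.9}$$

is a subsolution. Its value $V(0,x_0)$ is the objective of the first dual program in [4].

The next lemma is a standard application of the implicit function theorem. It is proved in Appendix 2.

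LEMMA 1.1. *Assume (1.1)–(1.4), and let the set of binding constraints be constant on an open interval $T$. Then the restrictions of $z^*,p^*,\lambda^*,w^*$ to $T$ extend smoothly to a neighborhood of $\bar T$. The extension of $z^*$ can be chosen to be an arc along which these constraints remain equal to zero.*

We call $\tau\in(0,1)$ a *simple contact point* if the following hold in some neighborhood of $\tau$:

(i) One constraint is binding on one side of $\tau$ and nonbinding on the other.

(ii) Each remaining constraint is binding everywhere or nowhere.

(iii) The one-sided derivatives of $u^*$ at $\tau$ differ.

The point has *control type* or *state type* according to the constraint in (i).

Lemma 1.1 gives two smooth arcs near $\tau$. The arc $z^{\rm b}$ continues $z^*$ from the binding side, and $z^{\rm i}$ continues it from the other side. Choose $\kappa=\pm1$ so that $z^*(\tau+s)=z^{\rm i}(\tau+s)$ for small $s$ with $\kappa s\ge0$. Set

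$$v=\dot u^{\rm i}(\tau)-\dot u^{\rm b}(\tau)\ne0,\qquad e=B(\tau)v,\qquad a=\nabla_uf(z^*(\tau),\tau)\cdot v .$$

At time $\tau+s$ we have

$$u^{\rm i}-u^{\rm b}=sv+O(s^2),\quad x^{\rm i}-x^{\rm b}=\tfrac12s^2e+O(|s|^3),\quad f(z^{\rm i})-f(z^{\rm b})=as+O(s^2). \tag{1.10}$$

LEMMA 1.2. *Assume (1.1)–(1.4), and let $\tau$ be a simple contact point. The arc $z^{\rm b}$ is feasible in a full neighborhood of $\tau$. If $\tau$ has state type, so is $z^{\rm i}$. The constraints binding at $\tau$ satisfy*

$$\kappa\,\nabla_uK_{c,j}(u^*(\tau),\tau)\,v\le0,\qquad G_j(\tau)e\le0 . \tag{1.11}$$

Proof. The constraints binding at $\tau$ vanish along $z^{\rm b}$, and the others are negative near $\tau$. Hence $z^{\rm b}$ is feasible. Since $z^{\rm i}$ is feasible for $\kappa s\ge0$, (1.10) gives (1.11), with equality for the constraints that bind on both sides.

Suppose that the constraint in (i) is the state constraint $j$. Differentiate the second equation of (1.5) on both sides of $\tau$ and subtract. By the first equation,

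$$\nabla_u^2(f+\lambda^{*T}K_c)\,v+\nabla_uK_c^T[\dot\lambda^*]=B^TG^T[w^*],$$

where brackets denote the value on the nonbinding side minus that on the binding side. Multiplication by $v^T$ gives $\alpha|v|^2\le[w_j^*]\,G_j(\tau)e$. Thus $G_j(\tau)e\neq0$, and by (1.11) it is negative. By (1.10), constraint $j$ holds along $z^{\rm i}$ on both sides of $\tau$. The other constraints are either zero or negative along $z^{\rm i}$. ■

## 2. Nearly Optimal Trajectories

In Sections 2 and 3 we assume (1.1)–(1.4) and fix a simple contact point $\tau$. We also assume that the system is *controllable on $[0,\tau]$*: if the constraints are ignored, every state can be reached at time $\tau$. The letter $c$ and the symbol $O$ denote constants and bounds that depend only on (C) and $\tau$.

Let $V$ be a subsolution with $\operatorname{gap}(V)\le\varepsilon$. For a trajectory $z$, define

$$\Psi_z(t,\xi)=V(t,\xi)+\int_0^tf(z(t'),t')\,dt'-C^* .$$

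Applying (1.7) on $[0,t]$ and on $[t,1]$, we get

$$-\varepsilon\le\Psi_z(t,x(t))\le C(z)-C^*\qquad\text{if } z\text{ is feasible}. \tag{2.1}$$

We need a similar estimate at points that may lie on no feasible trajectory. Call a trajectory *$\eta$-optimal* if $C(z)\le C^*+\eta$ and, on $[0,1]$, we have $|z-z^*|\le1$, $K_c\le0$ and $K_s\le\eta$ componentwise.

LEMMA 2.1. *There are $s_0,\eta_0>0$ with the following property. Suppose that $|t-\tau|\le s_0$ and that $V(t,\cdot)$ is a polynomial of degree at most $d$, where $d\ge1$. If $0<\eta\le\eta_0$, $z$ is $\eta$-optimal, and $|\xi-x(t)|\le\eta$, then*

$$|\Psi_z(t,\xi)|+\eta\,|\nabla_xV(t,\xi)|\le c(\varepsilon+\eta)\exp(cd\sqrt\eta).$$

Proof. The controllability Gramian on $[0,t]$ is uniformly invertible for $t$ near $\tau$. Hence there is $r_0>0$ such that each point within $2r_0$ of $\bar x(t)$ is reached at time $t$ by a trajectory $\tilde z$ whose constraints are all at most $-\beta/2$. These trajectories can be taken uniformly bounded.

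Fix $\zeta$ with $|\zeta|\le r_0$, and consider the polynomial

$$P(\theta)=\Psi_z\big(t,(1-\theta)\xi+\theta(\bar x(t)+\zeta)\big).$$

Let $\theta_0=\eta\max\{1/r_0,2/\beta\}$, and take $\eta_0$ so small that $\theta_0\le1/16$. For $\theta_0\le\theta\le1$, the point at which $\Psi_z$ is evaluated equals $(1-\theta)x(t)+\theta(\bar x(t)+\zeta')$ for some $|\zeta'|\le2r_0$. It therefore lies on a trajectory $(1-\theta)z+\theta\tilde z$. This trajectory is feasible by convexity, and differs from $z$ by $O(\theta)$. By (2.1),

$$|P(\theta)|\le c(\varepsilon+\theta)\qquad(\theta_0\le\theta\le1).$$

Apply Lemma A1(i) of Appendix 1 to a constant multiple of $s\mapsto P(\theta_0+s^2/2)$, with $\mu^2=\varepsilon+\theta_0$. We obtain

$$|P(\theta)|\le c(\varepsilon+\eta)\exp(cd\sqrt\eta)\qquad\text{for complex }|\theta|\le\theta_0 .$$

This bounds $P(0)=\Psi_z(t,\xi)$ and, by Cauchy's inequality, $\eta P'(0)$. Finally, $P'(0)=\nabla_xV(t,\xi)\cdot(\bar x(t)+\zeta-\xi)$. Subtracting the case $\zeta=0$ and varying $\zeta$ gives the gradient bound. ■

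For $\bullet={\rm b},{\rm i}$, put

$$I_\bullet(s)=\int_0^\tau f(z^*,t)\,dt+\int_\tau^{\tau+s}f(z^\bullet,t)\,dt-C^* .$$

The next lemma shows that the state can be displaced by $\sigma^2$ in the direction $e$ at a price of order $\sigma^3$.

LEMMA 2.2. *Let $\sigma>0$ be small, $|s|\le\sigma$ and $0\le y\le\sigma^2$. There is a $c\sigma^3$-optimal trajectory $z$ with*

$$x(\tau+s)=x^{\rm b}(\tau+s)+ye+O(\sigma^3),\qquad \int_0^{\tau+s}f(z,t)\,dt-C^*=I_{\rm b}(s)+ay+O(\sigma^3).$$

Proof. Write $r=t-\tau$, and let $W$ be the time interval $|r|\le3\sigma$. Define $\omega(r)=r^2/2$ for $\kappa r\ge0$ and $\omega(r)=0$ otherwise. By (1.10), on $W$ we have

$$u^*=u^{\rm b}+\dot\omega v+O(\sigma^2),\quad x^*=x^{\rm b}+\omega e+O(\sigma^3),\quad f(z^*)=f(z^{\rm b})+a\dot\omega+O(\sigma^2). \tag{2.2}$$

Let $\chi$ be the increasing, continuous, piecewise linear function with break points $-3\sigma,s,3\sigma$ that equals the identity for $|r|\ge3\sigma$ and has $\chi(s)=\kappa\sqrt{2y}$. Its slopes are at most 3. The function $\tilde\omega=\omega\circ\chi$ satisfies

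$$\tilde\omega\ge0,\qquad\kappa\dot{\tilde\omega}\ge0,\qquad\tilde\omega(s)=y .$$

The difference $\psi=\tilde\omega-\omega$ vanishes outside $W$, with $\psi=O(\sigma^2)$ and $\dot\psi=O(\sigma)$.

On $W$, the control $u_1=u^*+\dot\psi v$ equals $u^{\rm b}+\dot{\tilde\omega}v+O(\sigma^2)$. Lemma 1.2 gives $K_c(u_1,t)\le c\sigma^2$. Set $u=u_1+M\sigma^2(\bar u-u_1)$ on $W$, and $u=u^*$ elsewhere. For a large fixed $M$, convexity gives $K_c(u,t)\le0$.

Let $x$ be the corresponding state. The function $x-x^*-\psi e$ vanishes at $t=0$ and solves a linear equation whose forcing is $O(\sigma^2)$ and supported in $W$. Therefore

$$x=x^*+\psi e+O(\sigma^3)\quad\text{on }[0,1].$$

Thus $K_s(x,t)\le c\sigma^3$ outside $W$. On $W$ we have $x=x^{\rm b}+\tilde\omega e+O(\sigma^3)$, and the same bound follows from Lemma 1.2. This also gives the formula for $x(\tau+s)$.

Finally, $f(z)-f(z^*)$ equals $a\dot\psi+O(\sigma^2)$ on $W$ and $O(\sigma^3)$ elsewhere. Its integral over $[0,t]$ is consequently $a\psi(t-\tau)+O(\sigma^3)$. Taking $t=1$ gives the cost bound. Taking $t=\tau+s$ and using (2.2) gives the last assertion. ■

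Combining the two lemmas, we have:

COROLLARY 2.3. *For each $M$ there are $\sigma_0>0$ and $c$ such that*

$$|V(\tau+s,\xi)+I_{\rm b}(s)+ay|\le c(\varepsilon+\sigma^3)\exp(cd\sigma^{3/2})$$

*whenever $V(\tau+s,\cdot)$ is a polynomial of degree at most $d$ and*

$$0<\sigma\le\sigma_0,\quad|s|\le\sigma,\quad0\le y\le\sigma^2,\quad|\xi-x^{\rm b}(\tau+s)-ye|\le M\sigma^3 .$$

## 3. The Lower Bound

THEOREM 3.1. *Assume (1.1)–(1.4). Let $\tau$ be a simple contact point, and let the system be controllable on $[0,\tau]$. There is $c_0>0$ with the following property. Let $d\ge1$ and $0<\rho\le\min\{\tau,1-\tau\}$, and let $V$ be a subsolution such that*

$$V(t,x)=P(t,x)+\varphi(t)\qquad\text{for }|t-\tau|\le\rho, \tag{3.1}$$

*where $P$ is a polynomial of total degree at most $d$. Here $\varphi=0$ if $\tau$ has control type, and $\varphi$ is arbitrary if $\tau$ has state type. Then*

$$\operatorname{gap}(V)\ge c_0(\rho/d)^3 .$$

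No bound on the coefficients of $P$ is assumed, and no regularity of $V$ is required for $|t-\tau|>\rho$.

Proof. Corollary 2.3 will be used with one value of $M$, determined by the two smooth arcs. At the cost of changing $c_0$, we may assume that $\rho$ is less than a small fixed number, in particular less than $s_0$ and $\sigma_0$. For a constant $0<\theta\le1/12$ to be chosen, put

$$N=d/\rho,\qquad\delta=\theta/N,\qquad\varepsilon=(\theta\delta)^3=\theta^6N^{-3}.$$

We assume that $\operatorname{gap}(V)\le\varepsilon$ and derive a contradiction. The constants $c$ do not depend on $\theta$.

Let $z^{\rm m}=(z^{\rm b}+z^{\rm i})/2$, and define $I_{\rm m}$ in the same way as $I_{\rm b}$ and $I_{\rm i}$. For each of the three arcs, set

$$\Phi_\bullet(s)=V(\tau+s,x^\bullet(\tau+s))+I_\bullet(s).$$

These functions agree at $s=0$. By (1.7), each is nondecreasing on any interval where its arc is feasible. By (2.1),

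$$-\varepsilon\le\Phi_{\rm b}(s)\le0\ \text{ for }\kappa s\le0,\qquad-\varepsilon\le\Phi_{\rm i}(s)\le0\ \text{ for }\kappa s\ge0 . \tag{3.2}$$

*Step 1. Reduction to a cubic.* For $\bullet={\rm b},{\rm i}$, let $X_\bullet(s)$ and $Q_\bullet(s)$ be the cubic Taylor polynomials of $x^\bullet(\tau+s)$ and $I_\bullet(s)$ at $s=0$. Put

$$F_\bullet(s)=V(\tau+s,X_\bullet(s))+Q_\bullet(s).$$

Apply Corollary 2.3 with $\sigma=|s|$, taking $y=0$ for ${\rm b}$ and $y=s^2/2$ for ${\rm i}$. In view of (1.10), and of (3.2) at $s=0$, this gives

$$|F_{\rm b}(s)|+|F_{\rm i}(s)|\le c(\varepsilon+|s|^3)\exp(cd|s|^{3/2})\qquad(|s|\le\rho). \tag{3.3}$$

Next apply Lemma 2.1 with $z=z^*$ and $\eta=\eta_0/d^2$. Since $\varepsilon\le d^{-2}$, it shows that $|\nabla_xV(\tau+s,\cdot)|\le c$ on the ball of radius $\eta_0/d^2$ about $x^*(\tau+s)$. Both $X_\bullet(s)$ and $x^\bullet(\tau+s)$ are within $cs^2$ of the center. As $\rho$ is small, they lie in the ball when $|s|\le1/N$. Hence

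$$|F_\bullet(s)-\Phi_\bullet(s)|\le cs^4\le c\theta\delta^3\qquad(|s|\le\delta). \tag{3.4}$$

Define $D=F_{\rm b}$ in the control case and $D=F_{\rm b}-F_{\rm i}$ in the state case. In the latter case $\varphi$ cancels, so in both cases $D$ is a polynomial of degree at most $3d$. By (3.3), Lemma A1(ii) applies to a constant multiple of $s\mapsto N^3D(\rho s)$. Thus $|D(s)|\le cN^{-3}$ for complex $|s|\le1/(6N)$. If $D_3$ is the cubic Taylor polynomial of $D$ at zero, Cauchy's inequalities give

$$|D(s)-D_3(s)|\le cNs^4\le c\theta\delta^3\qquad(|s|\le\delta). \tag{3.5}$$

*Step 2. The continued arc is nearly tight.* We claim that

$$|\Phi_{\rm b}(\kappa\delta)|\le c\theta\delta^3 . \tag{3.6}$$

In the control case, (3.2), (3.4) and (3.5) give $|D_3|\le c\theta\delta^3$ between $0$ and $-\kappa\delta$. Since $D_3$ is a cubic, the same bound holds on $[-\delta,\delta]$ with a larger constant. Using (3.4) and (3.5) again, we get (3.6).

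In the state case, $X_{\rm b}-X_{\rm i}$ and $Q_{\rm b}-Q_{\rm i}$ are $O(s^2)$. Hence $D_3(s)=a_2s^2+a_3s^3$. Evaluate $D(s)+D(-s)$ at $s=\theta\delta=\varepsilon^{1/3}$. By (3.3) and the first inequality in (3.5),

$$|a_2|\le c\theta\delta .$$

By Lemma 1.2, both $\Phi_{\rm b}$ and $\Phi_{\rm i}$ are nondecreasing on $[-\delta,\delta]$. Together with (3.2), this implies

$$\kappa\big(\Phi_{\rm b}(s)-\Phi_{\rm i}(s)\big)\ge-\varepsilon\qquad\text{for both }s=\delta\text{ and }s=-\delta .$$

It follows that $\kappa(a_2\delta^2\pm a_3\delta^3)\ge-c\theta\delta^3$, and so $|a_3|\le c\theta$. Therefore $|\Phi_{\rm b}-\Phi_{\rm i}|\le c\theta\delta^3$ at $\kappa\delta$. Now (3.2) gives (3.6).

*Step 3. The subsolution is nearly affine between the arcs.* Let $t=\tau+\kappa\delta$ and

$$\hat e=2\big(x^{\rm i}(t)-x^{\rm b}(t)\big)/\delta^2=e+O(\delta).$$

Consider the polynomial

$$g(y)=V(t,x^{\rm b}(t)+y\hat e)+I_{\rm b}(\kappa\delta)+ay .$$

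For $|r|\le\sigma_0$, use Corollary 2.3 with $y=r^2$ and $\sigma=\max\{\delta,|r|\}$. Since $\delta\le1/d$, we obtain

$$|g(r^2)|\le cd^{-3}(1+d|r|)^3\exp(cd|r|^{3/2}).$$

Lemma A1(ii), applied to a constant multiple of $s\mapsto d^3g(\sigma_0^2s^2)$, gives $|g(y)|\le cd^{-3}$ for complex $|y|\le\sigma_0^2/(16d^2)$. The number $\delta^2/2$ is less than half this radius, so $|g''|\le cd$ on $[0,\delta^2/2]$. Consequently

$$|V(t,x^{\rm b}(t))+V(t,x^{\rm i}(t))-2V(t,x^{\rm m}(t))|\le cd\delta^4\le c\theta\delta^3 . \tag{3.7}$$

*Step 4. The midpoint arc.* By (1.2) and (1.10), at time $\tau+s$ with $|s|\le\delta$ we have

$$f(z^{\rm b})+f(z^{\rm i})-2f(z^{\rm m})\ge\frac\alpha4|z^{\rm i}-z^{\rm b}|^2\ge\frac\alpha8|v|^2s^2 .$$

Integrating and using (3.7), we find

$$\kappa\,(\Phi_{\rm b}+\Phi_{\rm i}-2\Phi_{\rm m})(\kappa\delta)\ge\frac{\alpha}{24}|v|^2\delta^3-c\theta\delta^3 . \tag{3.8}$$

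Between $\tau$ and $\tau+\kappa\delta$, both $z^{\rm b}$ and $z^{\rm i}$ are feasible. Hence so is $z^{\rm m}$, and

$$\kappa\Phi_{\rm m}(\kappa\delta)\ge\kappa\Phi_{\rm m}(0)\ge-\varepsilon .$$

By (3.2) and (3.6), the left side of (3.8) is then at most $c\theta\delta^3$. Thus $\alpha|v|^2\le c\theta$, which fails for a sufficiently small $\theta$ depending only on (C) and $\tau$. ■

COROLLARY 3.2. *Let (C) and $\tau$ be as in Theorem 3.1. There is $c_1>0$ such that, for every $L\ge1$, at least one of the uniform grids with $h=1/L$ and $h=1/(L+1)$ has the following property. For all $d\ge1$, every subsolution of the form (3.1) on each open grid interval satisfies $\operatorname{gap}(V)\ge c_1(h/d)^3$.*

Proof. The distances from $L\tau$ and $(L+1)\tau$ to the integers have sum at least $\min\{\tau,1-\tau\}$. For one of the grids we may therefore take $\rho=h\min\{\tau,1-\tau\}/3$. ■

REMARK 3.3. At a point of state type, the theorem covers (1.9) whenever $p$ is a piecewise polynomial, however $\lambda$ and $w$ are chosen. It also covers a dual that keeps the inequality constraints in the pointwise minimization, as in Hager and Ianculescu [5]. The bound degenerates as a grid point approaches $\tau$, which is consistent with the higher orders obtained on free grids in [4].

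## 4. Polynomial Multipliers

We say that (C) has *finitely many contact points* if there are $0=t_0<\dots<t_l=1$ such that the set of binding constraints is constant on each $(t_{j-1},t_j)$. These points need not be simple.

For polynomial data, a polynomial $V$ of degree at most $d$ has an *SOS certificate of degree $d$* if

$$L_V=S_0+t(1-t)S_1-S_2^TK_c-S_3^TK_s,\qquad -V(1,\cdot)=S_4-S_5^TK_s(\cdot,1).$$

Here all components of the $S_j$ are sums of squares of polynomials, and all products have degree at most $d$. Maximizing $V(0,x_0)$ over such $V$ is the sum-of-squares side of the moment–SOS hierarchy for (C). To obtain these certificates we use one more condition:

(4.1) For some $\alpha>0$, the Hessians in $z$ of $f-\alpha|z|^2/2$ and of each component of $K_c$ and $K_s$ have the form $M^TM$, with $M$ a matrix of polynomials in $(z,t)$.

For example, (4.1) follows from (1.2) if these Hessians are constant.

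THEOREM 4.1. *Assume (1.1)–(1.4). Suppose that $A,B,f,K_c,K_s$ are polynomials and that there are finitely many contact points. For all large $d$ there is a polynomial subsolution $V$, of degree at most $d$ and affine in $x$, with $\operatorname{gap}(V)\le cd^{-3}$. If (4.1) holds, $V$ can be chosen to have an SOS certificate of degree $d$.*

Proof. We smooth the multipliers with a kernel of Jackson's type. For odd $N$, let

$$k_N(r)=c_N\big(T_N(r/2)/r\big)^8,\qquad\int_{-1}^1k_N(r)\,dr=1,$$

where $T_N$ is the Chebyshev polynomial. The polynomial $k_N$ is even and nonnegative on $R$. The identity $|T_N(r/2)|=|\sin(N\arcsin(r/2))|$ gives

$$k_N(r)\le cN(1+N|r|)^{-8}\qquad(|r|\le2). \tag{4.2}$$

Write the first equation of (1.5) as $\dot p^*=G^Tw^*+E$. By Lemma 1.1, $w^*$ is piecewise smooth, and $z^*,p^*,\lambda^*,G,E$ are Lipschitz and piecewise smooth. Extend $z^*,\lambda^*,w^*,G,E$ to $[-1,2]$ by their limits at $0$ and $1$. Extend $p^*$ so that $\dot p^*=G^Tw^*+E$ continues to hold.

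For a function $g$ on $[-1,2]$, define the polynomial

$$g_N(t)=\int_{-1}^2k_N(t-t')g(t')\,dt' .$$

Let $\Delta(t)$ be the distance from $t\in[0,1]$ to $\{t_0,\dots,t_l\}$. If $g$ is Lipschitz and piecewise smooth, split the integral at $|t-t'|=\Delta(t)$. On the inner part the linear Taylor term cancels, because $k_N$ is even. By (4.2),

$$|g_N-g|\le cN^{-2}+cN^{-1}(1+N\Delta)^{-6},\qquad\text{so that}\qquad\|g_N-g\|\le cN^{-3/2}, \tag{4.3}$$

where $\|\cdot\|$ is the norm of $L^2(0,1)$.

The function $t'\mapsto(G(t)-G(t'))^Tw^*(t')$ is $O(|t-t'|)$, and has uniformly bounded second derivative for $|t-t'|<\Delta(t)$. The same argument therefore gives

$$\|G^Tw_N^*-(G^Tw^*)_N\|\le cN^{-3/2}. \tag{4.4}$$

Since $\dot p^*$ is Lipschitz near $t=1$, we also have $p_N^*(1)-p^*(1)=O(N^{-2})$.

Now define $H$ by (1.8), with

$$p=p_N^*+p^*(1)-p_N^*(1),\qquad\lambda=\lambda_N^*,\qquad w=w_N^* .$$

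The polynomials $\lambda$ and $w$ are nonnegative on $R$ and uniformly bounded on $[0,1]$. Integration by parts gives $\dot p=(G^Tw^*)_N+E_N+O(N^{-7})$ on $[0,1]$. From (1.5), (4.3) and (4.4) we conclude that

$$\|\nabla_zH(z^*(\cdot),\cdot)\|\le cN^{-3/2}. \tag{4.5}$$

We next estimate the complementarity terms. For almost all $t\in[0,1]$ and $t'\in[-1,2]$,

$$|\lambda^*(t')^TK_c(u^*(t),t)|+|w^*(t')^TK_s(x^*(t),t)|\le c|t-t'|^2 . \tag{4.6}$$

To check this, let $t''$ be the point of $[0,1]$ nearest $t'$. If a product in the first term is nonzero, its multiplier vanishes at $t$ and its constraint vanishes at $t''$. Both factors are then $O(|t-t'|)$. If $w_j^*(t')>0$, then $t''$ belongs to the closure of an interval on which state constraint $j$ binds. The function $K_{s,j}(x^*(\cdot),\cdot)$ has a Lipschitz derivative and vanishes at $t''$ together with that derivative. This proves (4.6).

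The left side of (4.6) is zero when $|t-t'|<\Delta(t)$. Hence (4.2) gives

$$\int_0^1\big(|\lambda^TK_c(u^*,t)|+|w^TK_s(x^*,t)|\big)\,dt\le cN^{-2}\int_0^1(1+N\Delta)^{-5}dt\le cN^{-3}. \tag{4.7}$$

Put $\hat z=z_N^*$ and

$$\ell(t)=H(\hat z(t),t)-\frac1{2\alpha}|\nabla_zH(\hat z(t),t)|^2 .$$

This is a polynomial of degree $O(N)$. Since $\nabla_z^2H\ge\alpha I$, we have $H(z,t)\ge\ell(t)$ for all $z$ and all $t\in[0,1]$. The Hessian $\nabla_z^2H$ is bounded on bounded sets, uniformly in $N$ and $t\in[0,1]$. Thus (4.3) and (4.5) imply

$$\int_0^1\big(H(z^*(t),t)-\ell(t)\big)\,dt\le cN^{-3}. \tag{4.8}$$

Define

$$V(t,x)=-p(t)^Tx+p(1)^Tx^*(1)+\int_t^1\ell(t')\,dt' .$$

By (1.8), (1.6) and convexity,

$$L_V=(H-\ell)-\lambda^TK_c-w^TK_s,\qquad V(1,x)=\gamma^TG(1)(x-x^*(1))\le\gamma^TK_s(x,1). \tag{4.9}$$

So $V$ is a subsolution. As $V(1,x^*(1))=0$, its gap equals the integral of $L_V$ along $z^*$. This is at most $cN^{-3}$ by (4.7) and (4.8).

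Suppose finally that (4.1) holds, and use its $\alpha$ in the definition of $\ell$. Let $R[g]$ denote the difference between $g(\cdot,t)$ and its tangent plane at $\hat z(t)$. Then

$$H-\ell=\frac1{2\alpha}\big|\nabla_zH(\hat z,t)+\alpha(z-\hat z)\big|^2+R\big[f-\tfrac\alpha2|z|^2\big]+\lambda^TR[K_c]+w^TR[K_s].$$

By the integral form of Taylor's formula, each remainder is an integral of sums of squares of bounded degree, and hence a sum of squares. This observation is due to Helton and Nie [6]. It applies equally to the difference between the two sides of the inequality in (4.9). The components of $\lambda$ and $w$ are sums of squares because they are nonnegative polynomials in one variable. Thus (4.9) yields an SOS certificate.

All degrees are $O(N)$, so we may take $N$ proportional to $d$. ■

Theorems 3.1 and 4.1 together give the exact order.

COROLLARY 4.2. *Assume (1.1)–(1.4), polynomial data, and finitely many contact points. Suppose that some contact point $\tau$ is simple and that the system is controllable on $[0,\tau]$. Let $\varepsilon_d$ be the infimum of the gap over all polynomial subsolutions of degree at most $d$. Then, for all large $d$,*

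$$c^{-1}d^{-3}\le\varepsilon_d\le c\,d^{-3}.$$

*The same bounds hold if only subsolutions affine in $x$ are admitted. Under (4.1), they also hold if only subsolutions with an SOS certificate of degree $d$ are admitted.*

On these problems, the $\binom{d+n+1}{n+1}$ coefficients of a general polynomial subsolution improve the gap by at most a constant factor over the $O(d)$ coefficients of an affine one.

## 5. Examples

In this section $s=t-\frac12$. All three problems are controllable and satisfy (1.1)–(1.4) and (4.1).

EXAMPLE 5.1. Take $\dot x=u$, $x\ge0$, $x_0=\cosh\frac12-1$ and $f=\frac12(x^2+u^2)+x$. The optimal state is $\cosh s-1$ for $s\le0$ and zero afterwards. Conditions (1.5)–(1.6) hold with $p^*=u^*$, $\gamma=0$, and $w^*$ the indicator function of $s>0$. The point $\tau=\frac12$ is simple and of state type. Hence the moment–SOS hierarchy has exact order three for this scalar problem with constant coefficients.

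EXAMPLE 5.2. A jump in $\dot u^*$ does not suffice when two constraints change together. Take $\dot x=u_1-u_2$, $x_0=\frac18$, $u_1,u_2\ge0$, and

$$f=(x-\tfrac12s^2)^2+(u_1-s)^2+(u_2+s)^2 .$$

The cubic $V=\frac13(\frac18-s^3)$ vanishes at $t=1$, and

$$L_V=(x-\tfrac12s^2)^2+(u_1-u_2-s)^2+2u_1u_2 .$$

This is nonnegative on the constraint set. It vanishes along the trajectory $u_1=\max\{s,0\}$, $u_2=\max\{-s,0\}$, $x=\frac12s^2$. That trajectory is therefore optimal, and $\operatorname{gap}(V)=0$. Here one constraint is released just as the other begins to bind, and neither optimal arc has a feasible smooth continuation.

EXAMPLE 5.3. An arbitrary $\varphi$ cannot be allowed in (3.1) at a point of control type. Take $\dot x=u_1$, $x_0=0$, $u_2\ge0$ and $f=x^2+u_1^2+(u_2-s)^2$. The point $\tau=\frac12$ is simple, but the subsolution $V=\int_t^1\min\{t'-\frac12,0\}^2\,dt'$ has gap zero.

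Controllability enters only through Lemma 2.1. We have not determined whether it can be removed from Theorem 3.1.

## Appendix 1. Growth of Polynomials

The following estimates come from the classical Poisson bound for functions of exponential type [1, Chapter 6]. In (ii) it matters that the exponent $3/2$ exceeds one. The same threshold appears in the work of Ivanov and Totik on fast decreasing polynomials [7].

LEMMA A1. *Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, and let $\mu>0$.*

(i) *If $|P(s)|\le\mu^2+s^2$ on $[-1,1]$, then $|P(\zeta)|\le(\mu+2|\zeta|)^2\exp(2k|\zeta|)$ for complex $|\zeta|\le\frac12$.*

(ii) *If $|P(s)|\le(1+k|s|)^3\exp(\mu k|s|^{3/2})$ on $[-1,1]$, then $|P(\zeta)|$ is bounded for complex $|\zeta|\le1/(2k)$ by a constant depending only on $\mu$.*

Proof. Put $T(\phi)=P(\sin\phi)$. If $|\zeta|\le\frac12$, then $\zeta=\sin\phi$ with $|\phi|\le2|\zeta|$. Replacing $P(s)$ by $P(-s)$ if necessary, we may assume that $\operatorname{Im}\phi\ge0$. The function $\exp(ik\phi)T(\phi)$ is bounded and analytic in the upper half-plane.

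In case (i), its quotient by $(\phi+i\mu)^2$ has modulus at most one on the real axis, and hence in the half-plane. This is the assertion.

In case (ii), the Poisson inequality gives

$$\log|T(\phi)|\le k\operatorname{Im}\phi+\frac1\pi\int_R\frac{\log|T(\operatorname{Re}\phi+y\operatorname{Im}\phi)|}{1+y^2}\,dy .$$

Since $|\phi|\le1/k$, the sine of the argument in the integral has modulus at most $\min\{1,Y/k\}$, where $Y=1+|y|$. Also $1+y^2\ge Y^2/2$. Hence

$$\log|T(\phi)|\le1+\frac4\pi\int_1^\infty\Big(3\log(1+Y)+\mu k\min\{1,Y/k\}^{3/2}\Big)\frac{dY}{Y^2}.$$

The first term is integrable and independent of $k$. The integral of the second is

$$\mu k^{-1/2}\int_1^kY^{-1/2}\,dY+\mu k\int_k^\infty Y^{-2}\,dY\le3\mu .\qquad\blacksquare$$

## Appendix 2. Continuation of Optimal Arcs

Proof of Lemma 1.1. We use the variables of [2, 4], namely $\nu(t)=-\gamma-\int_t^1w^*$ and $q=G^T\nu-p^*$. Regard $G=\nabla_xK_s$ as a function of $(x,t)$. Its derivative $\dot G$ along an arc is then a smooth function of $(z,t)$.

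Let $I$ and $J$ index the control and state constraints that bind on $T$. On $T$, the components of $\lambda^*$ outside $I$ vanish, and those of $\nu$ outside $J$ are constant. The remaining variables satisfy

$$\nabla_uf+B^T(q-G^T\nu)+\nabla_uK_c^T\lambda=0,\qquad K_{c,I}=0,\qquad\partial_tK_{s,J}+G_J(Ax+Bu)=0 . \tag{A1}$$

The Jacobian of (A1) with respect to $(u,\lambda_I,-\nu_J)$ is

$$\begin{bmatrix}\nabla_u^2(f+\lambda^TK_c)&M^T\\M&0\end{bmatrix},\qquad M=\begin{bmatrix}\nabla_uK_{c,I}\\G_JB\end{bmatrix}.$$

By (1.2), (1.4) and continuity, it is nonsingular along the solution on $\bar T$. Near each point of $\bar T$, therefore, (A1) determines $(u,\lambda_I,\nu_J)$ as a smooth function of $(t,x,q)$. Substitution in

$$\dot x=Ax+Bu,\qquad\dot q=\dot G^T\nu-\nabla_xf-A^T(q-G^T\nu)$$

gives a smooth differential equation for $(x,q)$. Its solution extends past the endpoints of $T$. This also extends $u$, $\lambda$, $w=\dot\nu$ and $p=G^T\nu-q$. By (A1), along the extension $K_{c,I}$ is zero and $K_{s,J}$ is constant, hence zero. ■
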